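# Speed limits and frequency profiles of trained quantum re-uploading models

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum re-uploading model with $L$ layers can express frequencies of order $L$, but with random gates its output concentrates on frequencies of order $\sqrt L$. This has been proposed as the practical limit of these models and as a safeguard against overfitting. We determine what happens to this limit during training. For every dataset and every bounded loss, gradient flow from Haar random gates has, at time $T\ge1$, bandwidth and Lipschitz constant at most $\sqrt L\,T^{1/4}$, up to logarithms. The exponent is exact. On data of extent $1/K$ whose labels are correlated with the inputs, learning sets in at time $\Theta(K^4/L^2)$, in the whole range $\sqrt L\ll K\le L$. Training therefore breaks the $\sqrt L$ limit and reaches the finest resolution of the circuit in polynomial time. Pure oscillations, in contrast, take exponential time under the fidelity loss. We also locate an overfitting threshold at $\sqrt L$ samples, up to logarithms. Below it, the model memorizes any labels while its predictions elsewhere stay unchanged. Above it, training and test errors agree.

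## 1 Introduction

Variational quantum algorithms tune the gates of a quantum circuit with a classical optimizer [1]. In machine learning, one of the standard architectures is the quantum re-uploading (QRU) model, which alternates trainable gates with gates that encode the input [2]. Its output is a trigonometric polynomial whose degree grows linearly with the number $L$ of layers [3]. A single qubit already realizes every real trigonometric polynomial of degree $L$ bounded by one [4].

What a model can express need not be what training finds. Barthe and Pérez-Salinas [5] observed that Haar random gates make the frequency content spread like a random walk, giving a Gaussian profile of width $\sqrt L$. They argued that the depth should be chosen according to this scale, and that QRU models are insensitive to fine details and resist overfitting. Their theory concerns random gates. Trained gates depend on the data, so the practical question is whether the scale $\sqrt L$ survives training.

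Later work has approached this question from several sides. Frequency redundancies control the variances and gradients of Fourier coefficients [6, 7]. Poppel et al. [8] observe that single-qubit models started from Haar gates stall on the highest frequency, and relate this to the conditioning of the circuit. The dynamics of overparameterized circuits without re-uploading are studied in [9], and convergence on sparse samples is proven for quantum signal processing models in [10]. The standard generalization bounds scale as $\sqrt{L/m}$ for $m$ samples, up to logarithms [11, 12], or exponentially with the number of steps at constant step size [13]. To our knowledge, none of these results determines how the frequency profile evolves.

In this work we show that $\sqrt L$ is the initial value of a growth law. We bound the frequency profile of all circuits at a given distance from a random one. This yields the speed limit $\sqrt L\,T^{1/4}$. We then prove that gradient flow attains this limit until the bandwidth is of order $L$. At that point the gates have moved by a constant amount in mean square, so the result lies far outside any linearization. The same estimates give an exponential barrier for oscillating targets and an overfitting threshold.

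Our tools come from the analysis of irregular paths. We use a discrete form of Young's inequality [14]; discrete rough-path estimates were applied to deep networks in [15]. That roughness forces non-degeneracy is the idea behind Norris-type lemmas [16]. Gassiat and Suciu [17] combined it with Łojasiewicz inequalities to prove convergence of gradient flows for step-two nilpotent control systems. Our convergence proofs share this strategy. The new ingredient is a two-sided account of how fast training uses up the roughness of a random circuit.

Section 2 fixes the setting. Section 3 gives the speed limit, Section 4 the training times, and Section 5 the consequences for generalization. Sections 6 and 7 contain a discussion and conclusions. All proofs are in Appendix A.

## 2 Background

We consider a fixed number of qubits, with Hilbert space dimension $N\ge2$. A QRU model with gates $W=(W_0,\dots,W_L)\in SU(N)^{L+1}$ is

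$$U(x)=W_L\,e^{igx}\,W_{L-1}\cdots e^{igx}\,W_0,\qquad h_W(x)=\langle0|U(x)^\dagger HU(x)|0\rangle .\tag{1}$$

The observable is traceless with $H^2=I$, for instance a Pauli string. The generator $g$ is traceless and Hermitian, and its eigenvalue differences are integers with greatest common divisor one. Examples are $Z/2$ and $\sum_qX_q/2$. Then $h_W(x)=\sum_k\hat h_W(k)e^{ikx}$ has degree $O(L)$. Integrals and norms $\|\cdot\|_2$ in $x$ refer to the uniform probability measure on the circle. We write $\operatorname{Lip}(h)=\max_x|\partial_xh|$.

Gates are updated as $W_j\mapsto W_je^{a_j}$ with $a_j\in\mathfrak{su}(N)$. Distances and gradients refer to the metric $\sum_j|a_j|^2$, where $|\cdot|$ is the Hilbert–Schmidt norm. From now on $W$ denotes the initial gates, which are independent and Haar distributed. The ball of radius $R$ around $W$ is $\mathcal B(R)$.

Training is the gradient flow of a loss $\mathcal L$,

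$$\frac{d\tilde W}{dT}=-\frac1L\nabla\mathcal L(\tilde W),\qquad \tilde W(0)=W .\tag{2}$$

The curvature of the loss can be of order $L$, so one unit of $T$ plays the role of one gradient step of size $1/L$. We write $h_T$ and $\mathcal L(T)$ for the output and the loss at time $T$. Since $d\mathcal L/dT=-L|d\tilde W/dT|^2$, the Cauchy–Schwarz inequality gives

$$\operatorname{dist}(W,\tilde W(T))^2\le \frac TL\,\big(\mathcal L(0)-\mathcal L(T)\big).\tag{3}$$

Throughout, $L$ is large and $\lambda=\log L$. The positive constants $c,C$ may change from line to line. They depend only on $N$ and $g$ unless stated otherwise.

## 3 Frequency profiles in trained QRU models

### 3.1 Circuits around a random circuit

A geometric picture explains the scalings. The derivative $U^\dagger\partial_xU$ is a sum of $L$ rotated copies of $ig$. For random gates these form a random chain with end-to-end length $\sqrt L$. Changing a gate rotates all the links after it, so the gates act as hinges.

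Turning a piece of $\ell$ links by a constant angle requires bending each hinge by $1/\ell$. Aligning all $L/\ell$ pieces thus costs a squared distance $R^2=L/\ell^2$. It stretches the chain to length $(L/\ell)\sqrt\ell=L^{3/4}R^{1/2}$. The first theorem says that no change of the gates does better.

**Theorem 3.1 (Stability of the frequency profile).** *With probability at least $1-L^{-10}$, the following holds simultaneously for all $R\ge0$ and all $\tilde W\in\mathcal B(R)$. Let $h=h_{\tilde W}$ and*

$$\Omega=C\lambda^3\big(\sqrt L+L^{3/4}R^{1/2}\big).$$

*Then*

$$\operatorname{Lip}(h)\le\Omega,\qquad |\hat h(k)|\le C\,e^{-k^2/\Omega^2}\quad\text{for all }k,\tag{4}$$

$$\|\partial_xh\|_2\le C\lambda^4\big(\sqrt L+(LR)^{2/3}\big),\qquad \|h-h_W\|_2\le C\lambda^{9/4}L^{1/4}R .\tag{5}$$

The proof is in Appendix A.4. The statement is uniform over the ball, so it applies to any optimizer. It also holds when the initial gates are drawn independently from a unitary 2-design.

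### 3.2 Speed limit

Inserting Equation (3) into Theorem 3.1 gives the following.

**Corollary 3.1 (Speed limit).** *With probability at least $1-L^{-10}$, for every smooth loss with values in $[0,4]$ and every $T\ge0$, the output $h_T$ satisfies Equation (4) with*

$$\Omega=C\lambda^3\sqrt L\,(1+T)^{1/4}.$$

*Moreover, $\|\partial_xh_T\|_2\le C\lambda^4(\sqrt L+(LT)^{1/3})$.*

The Gaussian envelope thus persists during training, but it may widen. The next section shows that it does.

## 4 Training times in QRU models

### 4.1 Sharp features

We take a fixed learning task and shrink its inputs by a factor $K$. In this subsection the inputs may have any fixed number $d$ of features. The encoding gates in Equation (1) then upload $x_1,\dots,x_d$ cyclically.

Let $\pi$ be a distribution of pairs $(s,y)\in[0,1]^d\times[-1,1]$, for instance a finite dataset. Consider

$$\mathcal L(\tilde W)=\mathbb E_\pi\big(h_{\tilde W}(s/K)-y\big)^2 .\tag{6}$$

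For $K\gg\sqrt L$, a random circuit is almost constant on these inputs. The best constant has loss $V=\operatorname{Var}_\pi(y)$, and learning means going below this value.

**Theorem 4.1 (Quartic law).** *Assume that $\operatorname{Cov}_\pi(s_\mu,y)\ne0$ for some feature $\mu$, and let $\delta>0$. There are $\gamma,c,C>0$, depending also on $\pi$ and $\delta$, with the following property. Let $C\sqrt L\le K\le L$, and let $T_K$ be the first time at which $\mathcal L\le V-\gamma$. With probability at least $1-\delta$,*

$$c\,\frac{K^4}{L^2}\le T_K\le C\,\frac{K^4}{L^2},$$

*and $\operatorname{Lip}(h_T)\ge cK$ for all $T\ge T_K$.*

The proof is in Appendix A.6. The hypothesis holds, for example, for every nontrivial threshold classification task on a line. Taking $d=1$ and choosing $K$ as a function of $T$ shows that the speed limit is exact.

**Corollary 4.1 (Sharpness).** *For every $\delta>0$ there are $c,C>0$ such that, for every $T\in[C,L^2]$, some dataset of two points gives*

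$$\operatorname{Lip}(h_T)\ge c\sqrt L\,T^{1/4}$$

*with probability at least $1-\delta$.*

By Equation (3), the dependence on $R$ in Equation (4) is then also optimal up to logarithms. In particular, a typical circuit lies within bounded distance of one with Lipschitz constant of order $L^{3/4}$.

For affinely independent inputs we can follow training to the end. Let $s_1,\dots,s_m\in[0,1]^d$ have labels $y_a=\pm1$. We use the cross-entropy of the measurement outcome,

$$\mathcal L(\tilde W)=-\frac1m\sum_{a=1}^m\log p_a,\qquad p_a=\frac{1+y_a\,h_{\tilde W}(s_a/K)}2 .\tag{7}$$

**Theorem 4.2 (Global convergence at the finest resolution).** *Let the $s_a$ be affinely independent, with arbitrary labels that are not all equal, and let $\delta>0$. There are $c,C>0$, depending also on the dataset and on $\delta$, such that for $C\sqrt L\le K\le cL$, with probability at least $1-\delta$,*

$$\mathcal L(T)\le C\exp\!\Big(-c\,\frac{L^2}{K^4}\,T\Big)\ \text{ for all }T,\qquad \mathcal L(T)\ge c\ \text{ for }T\le c\,\frac{K^4}{L^2}.$$

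The proof is in Appendix A.7. A condition $K=O(L)$ is necessary, because every circuit has Lipschitz constant $O(L)$. For two points, the theorem says that gradient flow turns a random control sequence into a Heisenberg-limited phase discriminator in time $\Theta(L^2)$.

Freezing the tangent kernel at initialization would suggest a time $K^2/L$. The true time is the square of this value. The gradient is produced by the bends of the random chain, and it weakens as training straightens them.

### 4.2 Oscillating targets

We return to $d=1$ and spread the data over the circle. For a target with $|f|\le1$, the fidelity loss of [2] is, up to a factor, $\mathcal L=1-F$ with $F=\int fh$.

**Theorem 4.3 (Threshold for oscillations).** *Consider the flow of the fidelity loss.*

*(a) Suppose $\hat f(k)=0$ for $|k|<K$, where $K\ge\lambda^4\sqrt L$. Put $\chi=cK^2/(\lambda^6L)$. With probability at least $1-L^{-10}$, we have $|F(T)|\le e^{-\chi}$ for all $T\le e^{\chi}$.*

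*(b) For every $f$ and every $T\ge\sqrt L/\lambda^5$,*

$$\mathbb E\,F(T)\ge c\,\lambda^{-5}\sum_{|k|\le\sqrt L}|\hat f(k)|^2-L^{-9}.$$

The proof is in Appendix A.8. For one qubit and $K=L^{3/4}$, the function $\cos Kx$ is exactly representable, yet correlating with it takes time $\exp(L^{1/2-o(1)})$. Two data points at distance $1/K$ produce slopes of the same size in time $O(L)$.

## 5 Generalization in QRU models

We now train on $m$ independent samples with the empirical mean squared error. Inputs are scalar and labels lie in $[-1,1]$.

**Theorem 5.1 (Overfitting threshold).**

*(a) Let the inputs be uniform on the circle, let the labels be arbitrary, and let $m\le\sqrt L/\lambda^6$. At time $T=m\lambda$, both $\mathcal L(T)$ and $\|h_T-h_0\|_2$ tend to zero in probability as $L\to\infty$.*

*(b) For any data distribution and any $m$ and $T$, with probability at least $1-2L^{-10}$, training and test errors differ by at most*

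$$C\lambda^2\sqrt{\frac{\sqrt L+(LT)^{1/3}}m}$$

*at all times up to $T$. For $T=m\lambda$ and $m\ge\lambda^7\sqrt L$, this tends to zero.*

The proof is in Appendix A.9. The fitting statement in (a) is of the same kind as the sparse-sample convergence in [10]. Here it comes with the fact that nothing is learned. If the labels come from a function $f$, the expected test error is $\|f\|_2^2+1/(N+1)+o(1)$. This is worse than predicting zero, even when $f$ is constant.

Part (b) applies in the range $\sqrt L\ll m\ll L$, where the bounds of [11, 12] are void. It shows that fitting random labels in this range takes time at least $m^3/L$, up to logarithms.

## 6 Discussion

The depth rule proposed in [5] depends on the target. For a pure oscillation of frequency $K$ under the fidelity loss, depth $K^2$ is necessary for polynomial training time and sufficient for weak learning, up to logarithms. For a sharp feature of width $1/K$, depth proportional to $K$ is enough, and depth can be traded for time according to $T\asymp K^4/L^2$. A fourth-root law is easily mistaken for saturation, since doubling the bandwidth takes sixteen times longer.

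The protection against overfitting is also conditional. It requires about $\sqrt L$ samples. Adding layers at a fixed sample size eventually leads to the memorization of Theorem 5.1(a).

Our results have the following limits:

- The constants depend on the number of qubits, and the training times concern gradient flow with exact gradients.
- The exponent $1/4$ is sharp, but we do not know whether the exponent $1/3$ for the mean-square derivative is.
- Theorem 4.3 is proven only for the fidelity loss, and its part (b) gives only weak learning. Whether one qubit learns every target of bandwidth $\sqrt L$ to small error in polynomial time remains open.

## 7 Conclusions

We have followed the frequency profile of QRU models from random initialization through training. The bandwidth starts at $\sqrt L$ and grows at most as the fourth root of time. Gradient flow attains this rate on sharp features, up to the full bandwidth of the circuit. The scale $\sqrt L$ is therefore not a limit on trained models. It remains the threshold for learning pure oscillations and for the onset of overfitting.

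## A Proofs

### A.1 The rotating frame

Write $\mathfrak g=\mathfrak{su}(N)$, $\operatorname{Ad}(A)X=AXA^{-1}$ and $\operatorname{ad}(S)X=SX-XS$. Define $U_0=I$ and $U_{j+1}=e^{igx}W_jU_j$ for $0\le j\le L$, so that $U=W_LU_L$. Put

$$O_j=\operatorname{Ad}U_j,\qquad \nu_j=U_{j+1}^{-1}(ig)U_{j+1},\qquad Q_j(x,x')=O_j(x)^{\mathsf T}O_j(x').$$

The $O_j$ are orthogonal maps of $\mathfrak g$. Induction on $j$ gives, for complex $z$,

$$U_j(x+z)=U_j(x)\,e^{z\nu_{j-1}(x)}\cdots e^{z\nu_0(x)}.\tag{8}$$

For fixed $x$, the matrix $W_jU_j(x)$ is Haar distributed given $W_0,\dots,W_{j-1}$. Hence the $\nu_j(x)$ are independent and identically distributed. They are centered, and their covariance is a positive multiple of the identity because the adjoint representation is irreducible.

Let $\rho_0=|0\rangle\langle0|$ and $M=U^\dagger HU\rho_0-\rho_0U^\dagger HU$. Differentiating in the $j$-th gate gives

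$$\nabla_jh(x)=O_j(x)M(x),\qquad |M|^2=2(1-h^2).\tag{9}$$

A tilde marks the same objects for gates $\tilde W_j=W_je^{a_j}$. Set $\omega_j=O_j^{\mathsf T}a_j$ and $\Gamma_j=e^{\omega_{j-1}}\cdots e^{\omega_0}$. Another induction gives

$$\tilde U_j=U_j\Gamma_j,\qquad \tilde U=U\Gamma_{L+1},\qquad \tilde\nu_j=\Gamma_{j+1}^{-1}\nu_j\Gamma_{j+1},\qquad \tilde O_j=O_j\operatorname{Ad}\Gamma_j .\tag{10}$$

### A.2 Variation estimates

All intervals below are subintervals of $\{0,\dots,L\}$. For a sequence $z$, write $z(J)=\sum_{j\in J}z_j$ and

$$[z]_I^2=\max\sum_i|z(J_i)|^2,$$

where the maximum is over families of disjoint intervals $J_i\subset I$. This is a norm, and its square is superadditive over disjoint intervals. We omit $I$ for the full range. For a sequence $A_j$ we write $dA_j=A_{j+1}-A_j$.

**Lemma A.1.** *(a) For a bounded bilinear product,*

$$\Big|\sum_{i<j\text{ in }I}u_iz_j\Big|\le C\lambda[u]_I[z]_I .$$

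*Consequently, if the $A_j$ are linear isometries and $p=\min I$, then*

$$\Big|\sum_{j\in I}(A_j-A_p)z_j\Big|\le C\lambda[dA]_I[z]_I,\qquad [Az]_I\le(1+C\lambda[dA]_I)\,[z]_I .\tag{11}$$

*(b) Let $\Pi$ be the ordered product of the matrices $e^{z_j}$, $j\in I$. Then $\|\Pi\|\le\exp(C+C\lambda^2[z]_I^2)$. If the $z_j$ are anti-Hermitian, then also $|\Pi-I|\le C\lambda[z]_I$.*

*Proof.* (a) Bisect $I$ repeatedly. Each pair $i<j$ is separated at exactly one node $J=J^-\cup J^+$, so the sum equals $\sum_Ju(J^-)z(J^+)$. By Cauchy–Schwarz, each of the $O(\lambda)$ levels contributes at most $C[u]_I[z]_I$. Taking $u=dA$ gives the first bound in (11). Applying it to each member of a disjoint family and using superadditivity gives the second.

(b) Suppose first that $[z]_I\le c/\lambda$ with $c$ small. Put $w_j=e^{z_j}-I$. Then $[w]_I\le[z]_I+\sum|z_j|^2\le2[z]_I$. Let $P_j$ be the partial products, so that $dP_j=w_jP_j$. We claim that $[dP]\le3[w]_I$ on every initial segment of $I$.

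Assume this for the indices below $q$. Then $\|P_j\|\le2$ for $j\le q$. For an interval $J$ that starts at $p$ and ends at or before $q$,

$$dP(J)=w(J)P_p+\sum_{i<j\text{ in }J}w_j\,dP_i .$$

Only indices $i<q$ occur. By (a),

$$|dP(J)|\le(2+3C\lambda[w]_I)[w]_J\le3[w]_J .$$

Superadditivity closes the induction. Thus $|\Pi-I|\le6[z]_I$ whenever $[z]_I\le c/\lambda$. For anti-Hermitian $z_j$, the remaining case follows from $|\Pi-I|\le2\sqrt N$.

For general $z$, split $I$ from the left into groups. Each group is a maximal, possibly empty, interval with $[z]\le c/\lambda$, followed by one more index $j$ if there is one. By superadditivity there are at most $1+C\lambda^2[z]_I^2$ groups. Each contributes a factor of norm at most $2e^{1+|z_j|^2}$, and $\sum|z_j|^2\le[z]_I^2$. ∎

### A.3 Estimates for random gates

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-L^{-10}$ on which, for all intervals $J$ and all $x,x'$,*

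$$|\nu(J)|\le C\sqrt{\lambda|J|},\qquad |Q(J)|\le C\,\frac{\sqrt{\lambda|J|}}{|x-x'|}.\tag{12}$$

*Here $|x-x'|$ is the distance on the circle.*

*Proof.* Fix $x$, $x'$ and $J=[p,q)$. The first bound follows from Azuma's inequality in each coordinate.

For the second, let $u=x'-x\in[-\pi,\pi]$. By (8), $Q_{j+1}=\operatorname{Ad}(e^{u\nu_j})Q_j$. Schur's lemma gives

$$\mathbb E[Q_{j+1}\mid W_0,\dots,W_{j-1}]=\kappa(u)Q_j,\qquad \kappa(u)=\frac{|\operatorname{Tr}e^{igu}|^2-1}{N^2-1}.\tag{13}$$

The assumption on the eigenvalues of $g$ implies $cu^2\le1-\kappa(u)\le Cu^2$. The martingale differences $D_j=Q_{j+1}-\kappa Q_j$ satisfy $|D_j|\le C|u|$, and

$$(1-\kappa)\,Q(J)=Q_p-Q_q+D(J).$$

Azuma's inequality now gives $|Q(J)|\le Cu^{-2}+C\sqrt{\lambda|J|}/|u|$. This proves the claim when $|u|\ge|J|^{-1/2}$. Otherwise it follows from $|Q(J)|\le C|J|$.

Increasing $C$ makes each failure probability an arbitrary inverse power of $L$. Both sums are $CL^2$-Lipschitz in $x$ and $x'$. A union bound over $J$ and a grid of mesh $L^{-3}$ completes the proof. ∎

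This argument uses only the first two moments of each gate, which justifies the remark on 2-designs.

For a second circuit $\tilde W$, let $v(x)=[d\Gamma(x)]$. This measures how much the rotating frame has been bent at the input $x$.

**Lemma A.3.** *On $\mathcal E$, for all sequences $a$ and all intervals $I$,*

$$\int[\omega(x)]_I^2\,dx\le C\lambda^{5/2}\sqrt{|I|}\,\sum_{j\in I}|a_j|^2 .\tag{14}$$

*Moreover, for all $\tilde W\in\mathcal B(R)$,*

$$\max_xv^2\le C(1+\sqrt L R),\qquad \|v\|_2^2\le C\lambda^{9/2}\min\big(\sqrt LR^2,\ 1+L^{1/3}R^{4/3}\big).\tag{15}$$

*Proof.* Let $\mathcal T$ map $(a_j)_{j\in J}$ to the function $\omega(J)$. The operator $\mathcal T\mathcal T^*$ has kernel $Q(J)$. By Schur's test and (12),

$$\|\mathcal T\|^2\le C\int\min\big(|J|,\sqrt{\lambda|J|}/|u|\big)\,du\le C\lambda^{3/2}\sqrt{|J|}.$$

Every subinterval of $I$ is a disjoint union of $O(\lambda)$ nodes of the bisection tree of $I$. Hence $[\omega]_I^2\le C\lambda\sum_{\text{nodes}}|\omega(J)|^2$. Integrating and summing the geometric series over the levels gives (14).

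Now choose $a$ with $\sum|a_j|^2\le R^2$. We may assume $R\le C\sqrt L$, which bounds the diameter. By unitarity and Lemma A.1(b),

$$|d\Gamma(J)|\le\min\Big(2\sqrt N,\ \sum_{j\in J}|a_j|,\ C\lambda[\omega]_J\Big).$$

Cut the indices into $O(L/\ell)$ blocks $b$ of length at most $\ell$. In a disjoint family, only $O(L/\ell)$ intervals meet more than one block. Therefore $v^2\le CL/\ell+\sum_b[d\Gamma]_b^2$, and so

$$v^2\le CL/\ell+\ell R^2,\qquad \|v\|_2^2\le CL/\ell+C\lambda^{9/2}\sqrt\ell\,R^2 .$$

Choose $\ell=\lceil\sqrt L/R\rceil$ in the first bound and $\ell=\lceil(L/R^2)^{2/3}\rceil$ in the second, both capped at $L+1$. With a single block the term $L/\ell$ is absent, which gives the remaining bound. ∎

### A.4 Proof of Theorem 3.1

We work on $\mathcal E$, where $[\nu]\le C\sqrt{\lambda L}$. Equations (10) and (11) give

$$[\tilde\nu(x)]\le C\,(1+\lambda v(x))\sqrt{\lambda L}.$$

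By (8), $|\partial_xh|\le2[\tilde\nu(x)]$. Together with (15), this proves the bounds on $\operatorname{Lip}(h)$ and $\|\partial_xh\|_2$. The last bound in (5) follows from $|h-h_W|\le2|\Gamma_{L+1}-I|\le2v$.

The entire extension of $h$ is $\langle0|\tilde U(\bar z)^\dagger H\tilde U(z)|0\rangle$. Equation (8) and Lemma A.1(b) give

$$|h(x+it)|\le Ce^{At^2},\qquad A=C\lambda^5L\,(1+\sqrt LR).$$

Shifting the contour of the Fourier integral yields $|\hat h(k)|\le Ce^{At^2-|k|t}$ for all $t\ge0$. We take $t=|k|/(2A)$ and note that $4A\le\Omega^2$. ∎

### A.5 Roughness at a given distance

We now work in the setting of Section 4.1. Put

$$\epsilon=\frac{\sqrt L}K,\qquad R_\eta=\frac{\eta^2K^2}{L^{3/2}},\qquad\text{so that}\qquad LR_\eta^2=\eta^4\epsilon^{-4}.$$

Along a ray $x=ts$, the model is a scalar model in which each copy of $g$ is multiplied by a number in $[0,1]$. Equations (8) to (10) still hold, and the $\nu_j$ remain independent, centered and bounded. Define

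$$\operatorname{osc}(\tilde W)=\mathbb E_\pi\max_{j\le L}|\tilde U_j(s/K)-\tilde U_j(0)| .$$

The first lemma says that, for small $\eta$, no circuit in $\mathcal B(R_\eta)$ resolves the data.

**Lemma A.4.** *For $\eta\ge\epsilon$, with probability at least $1-\delta$, we have $\operatorname{osc}\le C\eta/\delta$ throughout $\mathcal B(R_\eta)$.*

*Proof.* Fix $s$ and $t$, and use blocks of length at most $\ell$. Let $m_b=\max_{J\subset b}|\nu(J)|$ and $\alpha_b=\sum_{j\in b}|a_j|$. Doob's inequality gives $\mathbb E\sum_bm_b^2\le CL$. Summation by parts in (10) gives $|\tilde\nu(J)|\le(1+2\alpha_b)m_b$ for $J\subset b$. Since $\sum_b\alpha_b^2\le\ell R_\eta^2$, throughout the ball we have

$$\max_j|\partial_t\tilde U_j(ts)|\le C\Big(\sum_bm_b^2\Big)^{1/2}\big(L/\ell+\ell R_\eta^2\big)^{1/2}.$$

Choose $\ell$ as for the first bound in (15). The right side then has mean at most $C\sqrt L\,\eta/\epsilon=C\eta K$. Integrate over $t\in[0,1/K]$ and over $\pi$, and apply Markov's inequality. ∎

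The second lemma gives a gradient bound at the same distance. Its constant $c_0$ does not depend on $\eta$.

**Lemma A.5.** *For $\zeta,\delta>0$ there are $c_0,C_0>0$, depending only on $N,g,d,\zeta,\delta$, with the following property. Suppose $K\ge C_0\sqrt L$ and $C_0\sqrt L\le\eta K\le L/C_0$. With probability at least $1-\delta$, the following holds for all $\tilde W\in\mathcal B(R_\eta)$, all $z>0$, and all $\mathfrak g$-valued functions $Z(s,y)$ with $|Z|\le z$. Define*

$$G_j=\mathbb E_\pi\big[\tilde O_j(s/K)Z\big],\qquad G_j^\mu=\mathbb E_\pi\big[s_\mu\tilde O_j(s/K)Z\big].$$

*If $|G_j|+\sum_\mu|G_j^\mu|\ge\zeta z$ for all $j$, then*

$$\Big(\sum_j|G_j|^2\Big)^{1/2}\ge c_0\,z\,\eta/R_\eta .$$

*Proof.* We may take $z=1$. Let $\alpha>0$ be a small constant, fixed below, and put $\ell=\lfloor\alpha\sqrt L/(4R_\eta)\rfloor$. Consider $B=\lfloor L/\ell\rfloor$ disjoint blocks of length $\ell$. Both $\ell$ and $B$ are as large as we wish once $C_0$ is large.

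*Good blocks.* In a block starting at $p$, the products $V_j=U_jU_p^{-1}$ form a circuit made only of the gates of that block. Let $E_j(x)=V_j(0)^{-1}V_j(x)$ and $S_j^\mu=\partial_{x_\mu}E_j(0)$. By (8), the $S^\mu$ are $d$ independent isotropic random walks in $\mathfrak g$. Write $s\cdot S_j=\sum_\mu s_\mu S_j^\mu$. We call the block good if:

1. $\max_j\sum_\mu|S_j^\mu|\le A\sqrt\ell$;
2. $\mathbb E_\pi\max_j|E_j(s/K)-I-s\cdot S_j/K|\le A\ell/K^2$;
3. for all $u,w_1,\dots,w_d\in\mathfrak g$,

$$\frac1\ell\sum_j\Big|u+\sum_\mu\operatorname{ad}(S_j^\mu)w_\mu\Big|^2\ge\frac\ell A\Big(\sum_\mu|w_\mu|\Big)^2 .$$

We claim that a block is good with probability at least $0.9$, for a suitable $A=A(N,g,d)$ and all large $\ell$.

Condition 1 follows from Doob's inequality.

For condition 2, Equation (8) shows that the second derivative of $E_j$ along a ray is $E_j(\sum_i\nu_i^2+2\sum_{i>k}\nu_i\nu_k)$, with the $\nu_i$ of the block. The double sum is a martingale with second moment $O(\ell^2)$. By Doob's inequality and Taylor's formula with integral remainder, the left side of condition 2 has mean $O(\ell/K^2)$.

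For condition 3, divide by $\ell$ and minimize over $u$ and over $\sum|w_\mu|=1$. This is a continuous functional of the rescaled walk. By Donsker's theorem, it converges in law to the same functional of a nondegenerate Brownian motion in $\mathfrak g^d$. The range of this motion spans $\mathfrak g^d$ almost surely, and $\mathfrak g$ has trivial center. The limit is therefore almost surely positive, which proves the claim.

The blocks are independent, so at least $B/2$ of them are good with probability at least $1-\delta$. The rest of the proof is deterministic.

*Most blocks barely move.* Fix $\tilde W\in\mathcal B(R_\eta)$. At most $\ell R_\eta^2/\alpha^2\le B/8$ blocks have $\alpha_b>\alpha$. Hence at least $B/4$ good blocks have $\alpha_b\le\alpha$. Take one of them.

Equation (10), applied to this block alone, gives

$$\tilde E_j(x)=\Gamma_j(0)^{-1}E_j(x)\Gamma_j(x),\qquad \omega_i(x)=E_i(x)^{-1}\omega_i(0)E_i(x).$$

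Thus $|\Gamma_j(0)-I|\le\alpha$ and $|\Gamma_j(x)-\Gamma_j(0)|\le2\alpha\max_i|E_i(x)-I|$. It follows that

$$|\tilde E_j(x)-E_j(x)|\le4\alpha\max_i|E_i(x)-I| .$$

Using conditions 1 and 2 and $\sqrt\ell/K\le\epsilon$, we obtain

$$\mathbb E_\pi\big\|\operatorname{Ad}\tilde E_j(s/K)-1-\operatorname{ad}(s\cdot S_j)/K\big\|\le CA^2(\alpha+\epsilon)\sqrt\ell/K .$$

*Each such block carries gradient.* We have $\tilde O_j(x)=\operatorname{Ad}\tilde V_j(0)\operatorname{Ad}\tilde E_j(x)\,\tilde O_p(x)$. Therefore

$$|G_j|\ge\Big|G_p+\frac1K\sum_\mu\operatorname{ad}(S_j^\mu)G_p^\mu\Big|-CA^2(\alpha+\epsilon)\frac{\sqrt\ell}K .$$

If $\sum_\mu|G_p^\mu|\ge\zeta/2$, condition 3 shows that the first term has root mean square at least $\zeta\sqrt\ell/(2K\sqrt A)$ over the block. Otherwise $|G_p|\ge\zeta/2$, and the same bound follows from condition 1 for small $\epsilon$.

Choose $\alpha$ small and then $C_0$ large, so that the error term is at most half of this bound. Summing over the $B/4$ blocks gives

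$$\sum_j|G_j|^2\ge c\,L\ell/K^2\ge c_0^2\,\eta^2/R_\eta^2 .\qquad∎$$

### A.6 Proof of Theorem 4.1

Constants may now depend on $\pi$ and $\delta$. We use four events of probability at least $1-\delta$ and rename $\delta$ at the end. The ratio $\epsilon$ is taken small after all other constants are fixed.

Let $u=h_{\tilde W}(0)$, $\bar y=\mathbb E_\pi y$ and $M_j=\tilde O_j(0)\tilde M(0)$. Take $Z=2(h_{\tilde W}-y)\tilde M$, evaluated at $s/K$. Then $|Z|\le6$ and $G_j=\nabla_j\mathcal L$. Replacing $s/K$ by $0$ inside the circuit gives

$$\mathcal L=V+(u-\bar y)^2+O(\operatorname{osc}),\tag{16}$$

$$G_j=2(u-\bar y)M_j+O(\operatorname{osc}),\tag{17}$$

$$G_j^\mu-(\mathbb E_\pi s_\mu)\,G_j=-2\operatorname{Cov}(s_\mu,y)M_j+O(\operatorname{osc}).\tag{18}$$

Since $V>0$, we have $|\bar y|<1$. The initial value $u_0$ lies in $(-1,1)$ almost surely, and its law does not depend on $L$. Choose $\rho>0$ such that $|\bar y|\le1-2\rho$ and such that $|u_0|\le1-2\rho$ with probability at least $1-\delta$. By (9), $|M_j|\ge\sqrt{2\rho}$ whenever $|u|\le1-\rho$.

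*Choice of constants.* Fix a small $\eta_2$ and apply Lemma A.4. If $\tilde W\in\mathcal B(R_{\eta_2})$ and $\mathcal L\le V+\rho^2/2$, then (16) gives $|u-\bar y|\le\rho$. Equation (18) then verifies the hypothesis of Lemma A.5, with a value of $\zeta$ independent of $\eta_2$. Since $K\le L$, we also have $\eta_2K\le L/C_0$ for small $\eta_2$. Hence there is $\gamma>0$ with

$$|\nabla\mathcal L|\ge4\gamma/R_{\eta_2}\quad\text{on }\ \mathcal B(R_{\eta_2})\cap\{\mathcal L\le V+\rho^2/2\}.\tag{19}$$

Choose $\beta>0$ with $2\beta^2\le\min(\gamma,\rho^2/2)$. Finally, choose $\eta_1\le\eta_2/2$ sufficiently small in terms of these constants, and apply Lemma A.4 again.

*Lower bound.* By (16), $\mathcal L>V-\gamma$ throughout $\mathcal B(R_{\eta_1})$. The flow must therefore leave this ball before $T_K$. Since $\mathcal L\le4$, Equation (3) gives $T_K\ge LR_{\eta_1}^2/4=c\,\epsilon^{-4}$.

*Fitting the mean.* Let $T_1$ be the first time at which $|u-\bar y|\le\beta$ or the flow reaches distance $R_{\eta_1}$. Before $T_1$, the sign of $u-\bar y$ is constant. Monotonicity of the loss and (16) give

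$$|u-\bar y|\le|u_0-\bar y|+C\sqrt{\eta_1}.$$

Hence $|u|\le1-\rho$, and (17) gives $|G_j|\ge\beta\sqrt\rho$ for all $j$. It follows that $d\mathcal L/dT\le-\beta^2\rho$, so $T_1\le C$.

By (3), the distance from $W$ up to time $T_1$ is at most $C/\sqrt L$. This is less than $R_{\eta_1}$ for small $\epsilon$. Thus $|u-\bar y|\le\beta$ at $T_1$, and $\mathcal L(T_1)\le V+2\beta^2$.

*Upper bound.* After $T_1$, the bound (19) holds as long as the flow stays in $\mathcal B(R_{\eta_2})$. To leave this ball the flow must travel at least $R_{\eta_2}/2$. That lowers the loss by at least $2\gamma$, to at most $V-\gamma$. So (19) holds on $[T_1,T_K)$, and there

$$\frac{d\mathcal L}{dT}\le-\frac{16\gamma^2}{LR_{\eta_2}^2}.$$

Consequently $T_K\le T_1+LR_{\eta_2}^2/(8\gamma)\le C\epsilon^{-4}$.

Finally, every circuit satisfies $\mathcal L\ge V-4\,\mathbb E_\pi|h(s/K)-h(0)|$. Thus $\mathcal L\le V-\gamma$ implies $\operatorname{Lip}(h)\ge cK$. ∎

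### A.7 Proof of Theorem 4.2

Let $\pi$ be uniform on the dataset. At initialization each $p_a$ is almost surely positive, with a law independent of $L$. Hence $\mathcal L(0)\le C_1$ with probability at least $1-\delta$, for some constant $C_1$. The sublevel sets of $\mathcal L$ are compact, so the flow exists for all times.

We have $\nabla_j\mathcal L=G_j$ with $Z_a=-y_a\tilde M(s_a/K)/(2p_a)$. By (9),

$$|Z_a|^2=2(1-p_a)/p_a\ge-\log p_a .$$

Thus $z=\max_a|Z_a|$ satisfies $z\ge\sqrt{\mathcal L}$.

By affine independence, the linear map $(Y_a)\mapsto(\sum_aY_a,\sum_as_a\otimes Y_a)$ is injective on $\mathfrak g^m$. Take $Y_a=\tilde O_j(s_a/K)Z_a$, which has norm $|Z_a|$. The hypothesis of Lemma A.5 then holds for every circuit, with $\zeta$ depending only on the dataset.

Fix $\eta=4\sqrt{C_1}/c_0$. The conditions of that lemma hold for $C\sqrt L\le K\le cL$, and we obtain

$$|\nabla\mathcal L|\ge\frac{c_0\eta}{R_\eta}\sqrt{\mathcal L}\quad\text{on }\mathcal B(R_\eta).$$

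Up to its first exit from this ball, the trajectory has length

$$\int\frac{-d\mathcal L}{|\nabla\mathcal L|}\le\frac{2\sqrt{C_1}\,R_\eta}{c_0\eta}=\frac{R_\eta}2 .$$

So it never exits, and $d\mathcal L/dT\le-c_0^2\eta^{-2}\epsilon^4\mathcal L$ at all times. This is the upper bound.

For the lower bound, apply Lemma A.4 with a small constant $\eta_1$. On $\mathcal B(R_{\eta_1})$, the outputs at any two data points differ by at most $1$. Of two points with opposite labels, one then has $p_a\le3/4$, so $\mathcal L\ge m^{-1}\log(4/3)$. By (3), the flow stays in this ball until time $LR_{\eta_1}^2/C_1=c\,\epsilon^{-4}$. Renaming $\delta$ completes the proof. ∎

### A.8 Proof of Theorem 4.3

(a) On $\mathcal E$, Theorem 3.1 gives

$$|F|\le q:=CL\exp\big(-cK^2/(\lambda^6L)\big)\quad\text{throughout }\mathcal B(L^{-1/2}).$$

The loss varies by at most $2q$ in this ball. By (3), the flow cannot leave it before time $1/(2q)$. Since $K^2/(\lambda^6L)\ge\lambda^2$, the prefactor $CL$ is absorbed by decreasing $c$.

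(b) We first bound the initial gradient. Averaging over $W_L$ and using (13) gives

$$\mathbb E\,h_W(x)h_W(x')=\frac{\kappa(x'-x)^L}{N+1}.\tag{20}$$

The function $\kappa$ is the characteristic function of a symmetric, aperiodic step distribution on the integers. By the local central limit theorem, the Fourier coefficients of $\kappa^L$ are at least $c/\sqrt L$ for $|k|\le\sqrt L$. All the others are nonnegative.

As a function of any single gate, $F$ has mean zero. The Poincaré inequality on $SU(N)$, applied to each gate, gives

$$\mathbb E|\nabla F(W)|^2\ge cL\,\mathbb EF^2\ge c\sqrt L\sum_{|k|\le\sqrt L}|\hat f(k)|^2 .\tag{21}$$

Next we show that the gradient persists. For a unit tangent vector $b$, put $\omega_j^b=O_j^{\mathsf T}b_j$. By (9) and (10),

$$\langle\nabla h_{\tilde W}(x),b\rangle=\Big\langle\tilde M,\sum_j(\operatorname{Ad}\Gamma_j)^{\mathsf T}\omega_j^b\Big\rangle .$$

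We have $|\tilde M-M|\le Cv$. By (11), the right side differs from its value at $W$ by at most $C\lambda v(x)[\omega^b(x)]$. Equations (14) and (15) then give, on $\mathcal E$,

$$|\nabla F(\tilde W)-\nabla F(W)|\le C\lambda^{9/2}\sqrt L\,\operatorname{dist}(W,\tilde W).$$

Let $T_0=\sqrt L/\lambda^5$. As long as the gradient norm is at most twice its initial value, the distance at time $T\le T_0$ is at most $2T_0|\nabla F(W)|/L$. The change of the gradient is then at most $C\lambda^{-1/2}|\nabla F(W)|$. By continuity this holds on all of $[0,T_0]$. Therefore, on $\mathcal E$,

$$F(T_0)-F(0)\ge T_0|\nabla F(W)|^2/(4L).$$

In every case $F$ is nondecreasing and $|\nabla F|^2\le CL$. Taking expectations and using $\mathbb EF(0)=0$ and (21) proves the claim. ∎

### A.9 Proof of Theorem 5.1

(a) Define

$$\phi(u)=\min\Big(1,\frac{\lambda^4}{\sqrt L\,|u|}\Big),\qquad \sigma_a=\sum_{b\ne a}\phi(x_a-x_b).$$

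Then $\mathbb E\sigma_a\le Cm\lambda^5/\sqrt L\le C/\lambda$. Given $x_a$, the summands are independent and lie in $[0,1]$, so $\mathbb Ee^{\sigma_a}\le e^{2\mathbb E\sigma_a}\le2$. Hence $\max_a\sigma_a\le\lambda$ with probability at least $1-2m/L$. We work on this event and on $\mathcal E$.

Put $\tau=2T/m$ and $r_b=h_T(x_b)-y_b$. The flow gives $\Gamma_j^{-1}\partial_\tau\Gamma_j=\sum_{i<j}\xi_i$, where

$$\xi_j(x)=-\frac1L\sum_br_b\,\tilde Q_j(x,x_b)\tilde M(x_b).$$

Thus $|\partial_\tau(\Gamma_q\Gamma_p^{-1})|=|\xi([p,q))|$. By Minkowski's inequality, $v(x)\le\int_0^\tau[\xi(x)]\,d\tau'$.

Suppose that $v(x_a)\le\lambda^2$ for all $a$. By (10),

$$\tilde Q_j(x,x')=(\operatorname{Ad}\Gamma_j(x))^{\mathsf T}\,Q_j(x,x')\operatorname{Ad}\Gamma_j(x').$$

Equations (11) and (12), with the trivial bound $[\tilde Q]\le CL$, give $[\tilde Q(x_a,x_b)]\le CL\,\phi(x_a-x_b)$. Hence $[\xi(x_a)]\le C(1+\sigma_a)\le C\lambda$. By continuity, the supposition holds for all $\tau\le c\lambda$.

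In this range, separating the term $b=a$ gives

$$\partial_\tau h(x_a)=-2\big(1-h(x_a)^2\big)\big(h(x_a)-y_a\big)+O(\sigma_a+1/L).$$

Fix $\beta\in(0,1)$. Without the error term, a solution starting in $[-1+\beta,1-\beta]$ moves toward $y_a$ at speed at least $2\beta^2$ until it is within $\beta$ of it. This takes time at most $\beta^{-2}$. By Grönwall's inequality, the error term changes the solution over that time by at most $C_\beta(\sigma_a+1/L)$, whose mean tends to zero. The loss is nonincreasing, so

$$\limsup_{L\to\infty}\mathbb E\,\mathcal L(m\lambda)\le\beta^2+4\operatorname{Prob}\big(|h_W(0)|>1-\beta\big).$$

The probability on the right does not depend on $L$, and we let $\beta\to0$.

Finally, Equations (3) and (5) give

$$\|h_T-h_0\|_2^2\le C\lambda^{9/2}\,\frac{m\lambda}{\sqrt L}\le C\lambda^{-1/2}.$$

The test error stated after the theorem follows from $\mathbb Eh_W=0$ and (20).

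(b) Let $\Omega_2=C\lambda^4(\sqrt L+(LT)^{1/3})$. By Corollary 3.1, all outputs up to time $T$ belong to the deterministic class

$$\mathcal H=\{h:\ |h|\le1,\ \|\partial_xh\|_2\le\Omega_2\}.$$

Its members satisfy $\sum_k(1+k^2/\Omega_2^2)|\hat h(k)|^2\le2$. For independent random signs $\varepsilon_a$, Cauchy–Schwarz in Fourier space bounds the Rademacher complexity:

$$\mathfrak R=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_a\varepsilon_ah(x_a)\Big|\le\Big(\frac2m\sum_k\frac1{1+k^2/\Omega_2^2}\Big)^{1/2}\le C\sqrt{\frac{\Omega_2}m}.$$

We use the standard bound from [18]. For functions and labels in $[-1,1]$, with probability at least $1-\delta$, empirical and expected squared errors differ by at most $C(\mathfrak R+\sqrt{\log(2/\delta)/m})$, uniformly over the class. Taking $\delta=L^{-10}$ gives the stated bound. For $T=m\lambda$ and $m\ge\lambda^7\sqrt L$, we have $\Omega_2/m\le C\lambda^{-1/3}$. ∎
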